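# The Range of $L_q$ Losses for Which Metric Entropy Determines Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the best upper bound on minimax risk that follows from the $L_r$ packing numbers of a density class. The densities are taken with respect to a nonatomic probability measure on Euclidean space and are bounded in $L_s$ for some $s>1$. For finite $q\le s$, the bound is exact up to constants for weak $L_q$ loss, and up to a factor $(\log n)^{1/q}$ for $L_q$ loss. When $r\le s$ and the $L_r$ entropy is $O(\epsilon^{-p})$, we obtain the exact worst-case order of the $L_q$ risk. The rate $n^{-1/(2+p)}$ is guaranteed for $q<q^*=(2+p)/(1+1/s+p/r)$. Convex examples show that it can fail for every $q>q^*$, and also at $q^*$ unless $q^*=r$.

## 1 Introduction

An entropy condition controls the minimax rate of density estimation for an interval of $L_q$ losses. Here we locate the end of that interval and find the worst that can happen at and beyond it.

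Yang and Barron (1999) consider rich, uniformly bounded convex classes that contain a density bounded away from zero. They show that the minimax $L_2$ risk has the order of the solution of $M_2(\epsilon)=n\epsilon^2$, where $M_r$ denotes packing entropy in $L_r$. Without the uniform bound, their upper bound is for $L_1$ loss only, and none of their upper bounds covers $q>2$. (See their Theorems 3, 4 and 10; we use the numbering of the March 1997 version.) We ask how far these restrictions can be relaxed.

Write $R_n(\mathcal F,q)=\inf_{\hat f}\sup_{f\in\mathcal F}E_f\|f-\hat f\|_q$ for the minimax risk from $n$ independent observations. Given $p>0$ and $1\le r\le s\le\infty$, put

$$\epsilon_n=n^{-1/(2+p)},\qquad q^*=\frac{2+p}{1+1/s+p/r}.\tag{1}$$

A special case conveys the answer.

**Proposition 1:** Let $2\le r\le s\le\infty$. Consider convex classes of densities on $[0,1]$ that are bounded in $L_s$, contain a density bounded away from zero, and satisfy $M_1(\epsilon)\asymp M_r(\epsilon)\asymp\epsilon^{-p}$ as $\epsilon\to0$.

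1. Every such class has $R_n(\mathcal F,q)\asymp\epsilon_n$ for $1\le q<q^*$. If $(r,s)=(2,\infty)$, this also holds at $q=q^*=2$.
2. There is one such class with $\limsup_n R_n(\mathcal F,q)/\epsilon_n=\infty$ for every other $q\ge1$.

For bounded classes and $L_2$ entropy, Yang and Barron's range $q\le2$ is therefore the largest possible. For $r=s=2$, their $L_1$ result extends to exactly the range $q<2(2+p)/(3+p)$. For sup-norm entropy, the range is exactly $q<2+p$.

The proposition comes from a result that needs neither convexity nor polynomial entropy. Think of an error of height $h$ on a set of measure $a$. Its $L_r$ norm is $ha^{1/r}$. The density may be as large as $a^{-1/s}$ on that set, in which case the sample carries information of order $na^{1+1/s}h^2$ about the error. We compare this information with the entropy at radius $ha^{1/r}$, separately for each $a$. One estimator excludes all errors for which the information is larger. Conversely, any remaining error can be forced by adding a hypercube to the class, and this addition at most triples the packing numbers under consideration. The resulting bound is the worst case given those packing numbers; a particular class may be easier.

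The general entropy bounds of Le Cam (1973) and Birgé (1983, 1986) concern distances dominated by the Hellinger distance, and Yatracos (1985) treats $L_1$. Shrotriya and Neykov (2022) characterize the $L_2$ rate for bounded convex classes by local entropy. The closest work on unbounded densities is Birgé (2014), which treats $L_2$ loss under $L_2$ metric conditions. We claim no novelty for our upper bounds when $q=r=2$, or in the Hellinger-dominated case $q=q^*=r$. Baraud (2021) treats $L_q$ loss for models on which the sup-norm distance is controlled by the $L_q$ distance.

Changes of rate at a critical $q$ are familiar for specific classes. See Nemirovskii (1985), Donoho, Johnstone, Kerkyacharian and Picard (1996) and Sart (2021) for smoothness classes, and Zhang (2002) for monotone regression. Those results already show that entropy cannot determine the rate for all $q$. To our knowledge, the matching bounds for arbitrary packing numbers, the general exponent (1), and the exact logarithmic factor at $q^*$ are new.

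Section 2 contains the main results. Section 3 treats regression and Section 4 gives examples. The lemmas are proved in an appendix.

## 2 Main results

Let $\mu$ be a nonatomic probability measure on a Borel subset of a Euclidean space. Fix $1<s\le\infty$ and $L\ge2$, and let $\mathcal D$ be the set of $\mu$-densities with $\|f\|_s\le L$. Throughout, $\mathcal F\subset\mathcal D$ is nonempty, $n\ge2$, and $q$ is finite with $1\le q\le s$. Constants $c,C$ may change from line to line. They depend only on the fixed parameters, not on $n$ or the class.

Let $N_r(\epsilon;\mathcal F)$ be the largest size, possibly infinite, of a subset of $\mathcal F$ whose pairwise $L_r$ distances exceed $\epsilon$. Put $M_r=\log N_r$. A maximal such subset is an $\epsilon$-net.

For $0<a\le1$, define the norms

$$\|u\|_{(a)}=\max_{\mu(B)=a}\frac1a\int_B|u|\,d\mu=\frac1a\int_0^a u^*(t)\,dt,\qquad \|u\|_{q,w}=\sup_{0<a\le1}a^{1/q}\|u\|_{(a)},$$

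where $u^*$ is the decreasing rearrangement of $|u|$ (see Bennett and Sharpley (1988)). The second is the weak $L_q$ norm, and $R_n^w(\mathcal F,q)$ denotes the minimax risk for it.

As a function of $a$, $\|u\|_{(a)}$ is nonincreasing and $a\|u\|_{(a)}$ is nondecreasing. Hölder's inequality and $u^*(a)\le\|u\|_{(a)}$ give

$$\|u\|_{(a)}\le a^{-1/r}\|u\|_r\qquad(1\le r\le\infty),\tag{2}$$

$$\|u\|_q\le \alpha^{1/q-1/s}\|u\|_s+\Big(\int_\alpha^1\|u\|_{(a)}^q\,da\Big)^{1/q}\qquad(0<\alpha\le1).\tag{3}$$

In particular $R_n^w\le R_n$.

### 2.1 Minimax risk given the packing numbers

Fix a nonempty set $\mathcal I\subset[1,\infty]$, the exponents for which packing numbers are known.

**Definition 1:** A pair $(a,h)$ with $0<a\le1$ and $0<h\le a^{-1/s}$ is *admissible* for $\mathcal F$ if

$$na^{1+1/s}h^2\le 1+M_r(ha^{1/r};\mathcal F)\qquad\text{for all }r\in\mathcal I .$$

Let $\mathcal E_n(\mathcal F,q)$ be the supremum of $ha^{1/q}$ over admissible pairs.

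We always have $0<\mathcal E_n\le1$. For $\mathcal I=\{2\}$, $q=2$ and $s=\infty$, it is the supremum of those $\epsilon\le1$ with $n\epsilon^2\le1+M_2(\epsilon)$. This is essentially the critical radius of Yang and Barron.

#### 2.1.1 Lower bound

**Theorem 1:** For every $\mathcal F$, $n$ and $q$, there is a class $\mathcal F'$ with $\mathcal F\subset\mathcal F'\subset\mathcal D$ such that

$$N_r(\epsilon;\mathcal F')\le3N_r(\epsilon;\mathcal F)\qquad\text{for all }r\in\mathcal I\text{ and }\epsilon>0,\tag{4}$$

and $R_n^w(\mathcal F',q)\ge\mathcal E_n(\mathcal F,q)/120$.

We use a pointwise form of the lemma of Assouad (1983).

**Lemma 1:** Let $f_\omega=f_0+\sum_{j=1}^m\omega_j\phi_j$ for $\omega\in\{-1,1\}^m$, where the $\phi_j$ have disjoint supports. Let $P_\omega$ be the law of the sample under $f_\omega$. Suppose $\int dP_\omega\wedge dP_{\omega'}\ge\pi_0$ whenever $\omega$ and $\omega'$ differ in one coordinate. Then, in the $L_q$ or weak $L_q$ norm, every estimator satisfies

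$$\max_\omega E_\omega\|f_\omega-\hat f\|\ge\pi_0\Big\|\sum_j|\phi_j|\Big\| .$$

If the K-L divergences between these neighboring laws are at most $K$, one may take $\pi_0=e^{-K}/2$.

The hypercubes will sit on raised parts of the density, as in the $L_2$ lower bounds discussed by Birgé (2014). Take disjoint sets $S_1,\dots,S_J$ with measures $a_i$, numbers $0<h_i\le b_i$, and positive integers $k_i$, such that

$$\Big\|\sum_i b_i1_{S_i}\Big\|_s\le1,\qquad na_ih_i^2\le2k_ib_i .\tag{5}$$

Divide $S_i$ into $k_i$ cells of equal measure. Let $\chi_{ij}$ equal $1$ on half of the $j$th cell, $-1$ on the other half, and $0$ elsewhere. The *block class* $\mathcal B$ consists of the functions

$$f_\omega=1+\frac12\sum_i b_i(1_{S_i}-a_i)+\frac14\sum_{i,j}h_i\omega_{ij}\chi_{ij},\qquad \omega_{ij}\in[-1,1].$$

Its *vertices* are the members with all $\omega_{ij}=\pm1$.

**Lemma 2:** The class $\mathcal B$ is convex, and its members are densities with $f\ge1/2$ and $\|f\|_s\le2$. For $0<\lambda\le1$, the minimax risk over the vertices of $1+\lambda(\mathcal B-1)$ is at least $(\lambda/60)\|\sum_ih_i1_{S_i}\|$, in the $L_q$ or weak $L_q$ norm.

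**Proof of Theorem 1:** Choose an admissible pair with $ha^{1/q}\ge\mathcal E_n/2$. Use one block with these values of $a$ and $h$, and with

$$b=a^{-1/s},\qquad k=\max\{1,\lfloor na^{1+1/s}h^2\rfloor\}.$$

Then (5) holds. Let $\mathcal F'$ be the union of $\mathcal F$ and the $2^k$ vertices. Lemma 2 gives $R_n^w(\mathcal F',q)\ge ha^{1/q}/60$.

Fix $r\in\mathcal I$. If $\epsilon\ge ha^{1/r}$, an $\epsilon$-packing contains at most one vertex, so the packing number increases by at most one. If $\epsilon<ha^{1/r}$, admissibility gives $k\le1+M_r(\epsilon;\mathcal F)$, so there are at most $2N_r(\epsilon;\mathcal F)$ vertices. In both cases (4) holds. ∎

#### 2.1.2 Upper bound

**Theorem 2:** There is a constant $C=C(q,s,L)$ such that every $\mathcal F$ has an estimator $\hat f$, with values in $\mathcal F$, satisfying

$$\sup_{f\in\mathcal F}E_f\|f-\hat f\|_{q,w}\le C\,\mathcal E_n(\mathcal F,q),\qquad \sup_{f\in\mathcal F}E_f\|f-\hat f\|_q\le C\,\mathcal E_n(\mathcal F,q)(\log n)^{1/q}.$$

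In proving upper bounds we may assume that $\mathcal F$ is countable. Indeed, a countable $L_1$-dense subclass has no larger packing numbers. Each $f\in\mathcal F$ is a limit, in $L_1$ and almost everywhere, of members $f_m$ of that subclass. The sample laws converge in total variation, and the loss of an estimator with values in $\mathcal F$ is at most $2L$. Fatou's lemma then gives $E_f\|f-\hat f\|\le\liminf_mE_{f_m}\|f_m-\hat f\|$ for either norm.

The next lemma runs the minimum distance argument of Yatracos (1985) in many norms at once. It uses medians of means (Nemirovskii and Yudin (1983)), with the confidence level chosen in the manner of Devroye, Lerasle, Lugosi and Oliveira (2016).

**Lemma 3:** Let $\mathcal F$ be countable. For $j$ in a countable set, let $\|v\|_j=\max_{\psi\in\Psi_j}\int\psi v\,d\mu$ be a norm on the span of $\mathcal F$, with $\int\psi^2g\,d\mu<\infty$ for all $\psi\in\Psi_j$ and $g\in\mathcal F$. Let $G_j\subset\mathcal F$ be a $\delta_j$-net in that norm, and let $t_j$ be positive integers with $\sum_j|G_j|^2e^{-t_j}\le1$.

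Then there is an estimator $\hat f\in\mathcal F$ such that, under every $f\in\mathcal F$ and simultaneously for all $j$,

$$\|f-\hat f\|_j\le4\delta_j+12\Big(\frac{t_j+Z}{n}\sup_{\psi\in\Psi_j}\int\psi^2(f+\hat f)\,d\mu\Big)^{1/2}.$$

Here $Z\ge0$ is a random variable with $P_f(Z>z)\le2e^{-z}$ for all integers $z\ge0$.

The norm $\|\cdot\|_{(a)}$ has the required form. Its test functions are those with $|\psi|=a^{-1}1_B$ and $\mu(B)=a$. For $g\in\mathcal D$ they satisfy

$$\int\psi^2g\,d\mu\le a^{-1}\|g\|_{(a)}\le La^{-1-1/s}.\tag{6}$$

**Proof of Theorem 2:** Write $u=f-\hat f$ and put

$$\delta=2\mathcal E_n,\qquad h(a)=\delta a^{-1/q},\qquad \gamma=1+\frac1s-\frac2q,\qquad k(a)=na^{1+1/s}h(a)^2=n\delta^2a^\gamma .$$

For $\alpha=n^{-1/(1-1/s)}$, the pair $(\alpha,\alpha^{-1/s})$ is admissible. Hence $\mathcal E_n\ge\alpha^{1/q-1/s}$, and the set

$$\Lambda=\{a\in\{1,\tfrac12,\tfrac14,\dots\}:h(a)\le a^{-1/s}\}$$

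is finite. We construct $\hat f\in\mathcal F$ such that

$$\|u\|_{(a)}\le C\sqrt{1+Z}\,h(a)\qquad\text{for }a=1,\tfrac12,\tfrac14,\dots\tag{7}$$

For $a\notin\Lambda$ this is automatic, since $\|u\|_{(a)}\le2La^{-1/s}$. We may therefore assume that $\Lambda$ is nonempty.

For $a\in\Lambda$, the pair $(a,h(a))$ is not admissible, because $h(a)a^{1/q}>\mathcal E_n$. Thus some $r(a)\in\mathcal I$ satisfies

$$1+M_{r(a)}\big(h(a)a^{1/r(a)}\big)<k(a).$$

Let $G_a$ be a maximal $L_{r(a)}$ packing at this radius. Then $k(a)>1$ and $|G_a|\le e^{k(a)}$. By (2), $G_a$ is an $h(a)$-net for $\|\cdot\|_{(a)}$.

Suppose first that $\gamma\ne0$. The numbers $k(a)$ are distinct terms of a geometric progression and all exceed one, so

$$\sum_{a\in\Lambda}e^{-k(a)}\le K:=\sum_{j\ge0}\exp(-2^{|\gamma|j}).$$

Apply Lemma 3 with $t_a=\lceil3k(a)+\log(1+K)\rceil\le Ck(a)$. Since $k(a)a^{-1-1/s}/n=h(a)^2$, inequality (6) gives (7).

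Suppose next that $\gamma=0$, so that $k(a)=k=n\delta^2$ for all $a$. We use the single norm $\|v\|_*=\max_{a\in\Lambda}a^{1/q}\|v\|_{(a)}$. By (6), its test functions satisfy $\int\psi^2g\,d\mu\le L$.

Let $a_+$ be the largest $a\in\Lambda$ with $r(a)\ge q$, and $a_-$ the smallest with $r(a)<q$, omitting either if it does not exist. For each $a\in\Lambda$, some $a'\in\{a_+,a_-\}$ satisfies

$$a^{1/q-1/r(a')}\le(a')^{1/q-1/r(a')}.$$

Assign to each member of $\mathcal F$ a nearest point of $G_{a_+}$ and of $G_{a_-}$, in the corresponding $L_r$ norms. By (2) and the last display, two members with the same assignments are within $2\delta$ in $\|\cdot\|_*$. So there is a $2\delta$-net of size at most $e^{2k}$. Lemma 3 with $t=\lceil4k\rceil$ again gives (7).

By monotonicity in $a$, (7) implies $\|u\|_{q,w}\le C\sqrt{1+Z}\,\delta$. This proves the first assertion. The second follows because (3) gives

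$$\|u\|_q\le2L\,\mathcal E_n+\|u\|_{q,w}\big(\log(1/\alpha)\big)^{1/q}.\qquad∎$$

**Corollary 1:** With suprema over all $\mathcal F'\subset\mathcal D$ satisfying (4), and with $\mathcal E_n=\mathcal E_n(\mathcal F,q)$,

$$c\,\mathcal E_n\le\sup_{\mathcal F'}R_n^w(\mathcal F',q)\le C\,\mathcal E_n,\qquad c\,\mathcal E_n\le\sup_{\mathcal F'}R_n(\mathcal F',q)\le C\,\mathcal E_n(\log n)^{1/q}.$$

**Proof:** If $(a,h)$ is admissible for $\mathcal F'$, then $(a,h/2)$ is admissible for $\mathcal F$, since $1+\log3+M\le4(1+M)$. Hence $\mathcal E_n(\mathcal F',q)\le2\mathcal E_n$. Now apply Theorems 1 and 2. ∎

### 2.2 Exact rates under polynomial entropy

Fix $p>0$, $A>0$ and $1\le r\le s$.

**Condition 1:** $\mathcal F\subset\mathcal D$ and $M_r(\epsilon;\mathcal F)\le A\epsilon^{-p}$ for all $\epsilon>0$.

With $\epsilon_n$ and $q^*$ as in (1), put

$$\kappa=1-\frac1s+p\Big(\frac1r-\frac1s\Big),\qquad\theta=\frac{1+p/r}{2+p},\qquad\alpha_n=n^{-1/\kappa}.$$

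Then $\kappa=(2+p)(1/q^*-1/s)>0$ and $1<q^*<s$. Moreover,

$$\alpha_n^{-1/s}=\epsilon_n\alpha_n^{-1/q^*},\qquad\frac1{q^*}=\frac1{s(2+p)}+\theta.\tag{8}$$

Define

$$\tau_n(q)=\begin{cases}\epsilon_n&\text{if }q<q^*\text{ or }q=q^*=r,\\ \epsilon_n(\log n)^\theta&\text{if }q=q^*\ne r,\\ n^{-(1/q-1/s)/\kappa}&\text{if }q>q^*.\end{cases}$$

**Theorem 3:** As $n\to\infty$, the supremum of $R_n(\mathcal F,q)$ over all classes satisfying Condition 1 is of exact order $\tau_n(q)$. The same is true of the supremum over convex such classes with all densities at least $1/2$.

**Proof:** *Lower bound.* We use three types of block class:

1. $J=1$ and $a_1=1$.
2. $J=1$ and $a_1=\alpha_n$.
3. $J=\lfloor(4\kappa)^{-1}\log_2n\rfloor$ and $a_i=2^{-J-i}$ for $1\le i\le J$. This type is used only when $q^*\ne r$.

In each case set

$$b_i=(Ja_i)^{-1/s},\qquad h_i=\Big(\frac{b_i}{na_i^{1+p/r}}\Big)^{1/(2+p)}=\epsilon_nJ^{-1/(s(2+p))}a_i^{-1/q^*},$$

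and let $\rho_i=h_ia_i^{1/r}$ and $k_i=\lceil\rho_i^{-p}\rceil$.

The requirement $h_i\le b_i$ is equivalent to $na_i^\kappa\ge J^{(1+p)/s}$. It holds for types 1 and 2. It holds for type 3 when $n$ is large, since there $na_i^\kappa\ge\sqrt n$. Consequently $\rho_i\le a_i^{1/r-1/s}\le1$ and $k_i\le2\rho_i^{-p}$. Also $\|\sum_ib_i1_{S_i}\|_s=1$ and $na_ih_i^2/b_i=\rho_i^{-p}\le k_i$, so (5) holds.

We next bound the entropy. Either $J=1$, or the $\rho_i$ form a geometric progression with fixed ratio $2^{1/q^*-1/r}\ne1$. Given $\epsilon>0$, replace $\omega_{ij}$ by zero when $\rho_i\le\epsilon$. Otherwise round it to a grid of $\lceil\rho_i^2/\epsilon^2\rceil$ points, with error at most $\epsilon^2/\rho_i^2$. The resulting $L_r$ error is at most

$$\sum_i\min(\rho_i,\epsilon^2/\rho_i)\le C\epsilon .$$

The logarithm of the number of rounded functions is at most

$$\sum_{i:\rho_i>\epsilon}2\rho_i^{-p}\log(2\rho_i^2/\epsilon^2)\le C\epsilon^{-p}.$$

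Thus $M_r(\epsilon;\mathcal B)\le A_0\epsilon^{-p}$ for all $\epsilon>0$, with $A_0$ independent of $n$. For $\lambda=\min\{1,(A/A_0)^{1/p}\}$, the class $1+\lambda(\mathcal B-1)$ satisfies Condition 1.

By (8), $\|\sum_ih_i1_{S_i}\|_q$ equals $\epsilon_n$ for type 1 and $\alpha_n^{1/q-1/s}$ for type 2. For type 3 and $q=q^*$, it equals $\epsilon_nJ^\theta$. Lemma 2 now gives all three lower bounds.

*Upper bound for $q\ne q^*$.* Take $\mathcal I=\{r\}$. An admissible pair has $ha^{1/r}\le1$, so

$$na^{1+1/s}h^2\le(1+A)(ha^{1/r})^{-p}.$$

Equivalently, $n(ha^{1/q^*})^{2+p}\le1+A$. Theorem 2 therefore provides an estimator whose error $u$ satisfies $E\|u\|_{q^*,w}\le C\epsilon_n$. By (3) and (8),

$$E\|u\|_q\le C\epsilon_n\Big[\alpha_n^{1/q-1/q^*}+\Big(\int_{\alpha_n}^1a^{-q/q^*}da\Big)^{1/q}\Big]\le C\tau_n(q).\tag{9}$$

*Upper bound for $q=q^*=r$.* Here $2/r=1+1/s$, so the conjugate exponent $r'$ satisfies $2/r'+1/s=1$. Every $\psi$ in the unit ball of $L_{r'}$ then has $\int\psi^2g\,d\mu\le L$ for $g\in\mathcal D$. Apply Lemma 3 to the $L_r$ norm alone, with an $\epsilon_n$-net and $t=\lceil2A\epsilon_n^{-p}\rceil\le Cn\epsilon_n^2$.

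*Upper bound for $q=q^*\ne r$.* The exact power of the logarithm uses the fact that, when $s<\infty$, one density cannot have height $a^{-1/s}$ at every scale.

For each integer $l\ge1$ there is an $L_r$ net of radius $(A/l)^{1/p}$ and size at most $e^l$. Apply Lemma 3 to all pairs $(i,l)$ with $i\ge0$ and $a=2^i\alpha_n\le1$. For the pair $(i,l)$, use the norm $\|\cdot\|_{(a)}$, the $l$th net, and $t=3l+i$. This is allowed because $\sum_{l\ge1,\,i\ge0}e^{-l-i}<1$.

Put $b(a)=\|f+\hat f\|_{(a)}\le2La^{-1/s}$. By (2) and (6), simultaneously for all these pairs,

$$\|u\|_{(a)}\le4(A/l)^{1/p}a^{-1/r}+12\Big(\frac{(3l+i+Z)\,b(a)}{na}\Big)^{1/2}.$$

Choose $l=\lceil k\rceil$, where $k=\big(na^{1-2/r}/b(a)\big)^{p/(2+p)}$. Since $1+1/s-2/r\le\kappa$,

$$na^{1-2/r}/b(a)\ge na^\kappa/(2L)=2^{i\kappa}/(2L).$$

Hence $1+i\le Ck$ and $l\le Ck$. Substitution gives

$$\|u\|_{(a)}\le C\sqrt{1+Z}\;\epsilon_n\,b(a)^{1/(2+p)}a^{-\theta}.\tag{10}$$

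Because $\|u\|_{(a)}$ is nonincreasing and $ab(a)$ is nondecreasing, (10) extends to all $a\in[\alpha_n,1]$.

Hardy's inequality gives $\|b\|_{L_s(0,1)}\le2L/(1-1/s)$. Hölder's inequality with the exponents in (8) then yields

$$\Big(\int_{\alpha_n}^1\|u\|_{(a)}^{q^*}\,da\Big)^{1/q^*}\le C\sqrt{1+Z}\;\epsilon_n\Big(\int_{\alpha_n}^1\frac{da}a\Big)^\theta .$$

The remaining term in (3) is at most $2L\epsilon_n$. Taking expectations finishes the proof. ∎

The extremal classes above depend on $n$. They can be combined into fixed classes.

**Theorem 4:** Let $\mu$ be Lebesgue measure on $[0,1]$.

1. If $r<s$, there is one class satisfying Condition 1, for some $A$, with $R_n(\mathcal F,q)\asymp\tau_n(q)$ for every $q$.
2. Let $r\le s$ and $0<\eta_n\to0$. There is one convex class $\mathcal F\subset\mathcal D$ that contains the uniform density, has all members at least $1/2$, and satisfies $M_1(\epsilon)\asymp M_r(\epsilon)\asymp\epsilon^{-p}$ as $\epsilon\to0$, such that for every $q$,

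$$\limsup_{n\to\infty}\frac{R_n(\mathcal F,q)}{\eta_n\tau_n(q)}=\infty .$$

**Proof:** For part 1, take the union of the block classes of Theorem 3 over all large $n=2^m$. Members of type 1 satisfy $\|f-1\|_r\le\epsilon_n$. Members of types 2 and 3 satisfy

$$\|f-1\|_r\le2\sum_ia_i^{1/r-1/s}\le Cn^{-c}.$$

For small $\epsilon$, all but $O(\log(1/\epsilon))$ of the classes therefore lie within $\epsilon/2$ of the constant $1$. So the union has entropy $O(\epsilon^{-p})$. The lower bounds extend from powers of two to all large $n$, because $R_n$ is nonincreasing. The upper bounds come from Theorem 3.

For part 2, let $\mathcal B_1$ consist of the densities for which $f-1$ has Hölder norm of order $1/p$ at most $1/2$. Its $L_1$ and $L_\infty$ entropies are both of order $\epsilon^{-p}$ (Kolmogorov and Tihomirov (1959), Clements (1963)).

For $j\ge2$, choose large $n_j\uparrow\infty$ with $\eta_{n_j}\le4^{-j}$. Let $\mathcal B_j$ be the convex hull of the constant $1$ and a block class for sample size $n_j$, with each available type used infinitely often. Discretizing the extra mixing coefficient adds at most $\log\lceil3/\epsilon\rceil$ to the covering entropy. Hence $M_r(\epsilon;\mathcal B_j)\le C\epsilon^{-p}$ for all $j$ and all $\epsilon>0$.

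Let $\mathcal F=\{\sum_{j\ge1}2^{-j}f_j:f_j\in\mathcal B_j\}$. Covering $\mathcal B_j$ at radius $2^{j/2}\epsilon$ gives a $3\epsilon$-net for $\mathcal F$ whose log-cardinality is at most $C\epsilon^{-p}\sum_j2^{-jp/2}$.

The class $\mathcal F$ contains $1+2^{-j}(\mathcal B_j-1)$ for every $j$. The case $j=1$ gives the lower bound on $M_1$. For $j$ of the type appropriate to $q$, Lemma 2 gives

$$R_{n_j}(\mathcal F,q)\ge c\,2^{-j}\tau_{n_j}(q)\ge c\,2^{j}\eta_{n_j}\tau_{n_j}(q).\qquad∎$$

**Proof of Proposition 1:** Theorem 3 gives the upper bounds. For $r\ge2$, the equality $q^*=r$ holds only when $(r,s)=(2,\infty)$.

Since $M_1\le M_2\le M_r$, we have $M_1\asymp M_2\asymp\epsilon^{-p}$. For a convex class with these entropies and a member bounded away from zero, Theorem 4 of Yang and Barron gives $R_n(\mathcal F,1)\ge c\epsilon_n$. Monotonicity in $q$ gives the lower bounds in part 1.

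Part 2 follows from part 2 of our Theorem 4 with $\eta_n=(\log n)^{-\theta/2}$. Monotonicity in $q$ covers $q>s$ and $q=\infty$. ∎

**Remarks:**

1. If $s=\infty$, then $\theta=1/q^*$. The case $q=q^*\ne r$ thus shows that the factor $(\log n)^{1/q}$ in Theorem 2 cannot be reduced in general.
2. For $L_2$ loss, uniform boundedness can be traded for entropy in a stronger norm. The rate $\epsilon_n$ is guaranteed whenever $1/s<p(1/2-1/r)$, since this inequality says that $q^*>2$.

## 3 Application to regression

Let $Y_i=f(X_i)+\xi_i$, where the $X_i\sim\mu$ and $\xi_i\sim N(0,\sigma^2)$ are all independent, and $\mu$ and $\sigma>0$ are known. In this section $\mathcal D$ is the set of all functions with $\|f\|_s\le L$, and constants may also depend on $\sigma$.

**Theorem 5:**

1. If $s=\infty$, Theorems 1–3 and Corollary 1 hold for regression, with different constants.
2. Let $2\le s<\infty$ and $1\le r\le s$. Put
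$$q^\circ=\frac{2+p}{1+2/s+p/r},\qquad\kappa^\circ=1+p\Big(\frac1r-\frac1s\Big).$$
For $1\le q\le s$ with $q\ne q^\circ$, the supremum of $R_n(\mathcal F,q)$ under Condition 1 is of exact order $\max\{\epsilon_n,\ n^{-(1/q-1/s)/\kappa^\circ}\}$.

**Proof:** In the proof of Lemma 3, replace $\psi(X_i)$ by $Y_i\psi(X_i)$. Under $g$, this variable has mean $\int\psi g\,d\mu$ and second moment $\int\psi^2(g^2+\sigma^2)\,d\mu$. The lemma therefore holds with $f^2+\hat f^2+2\sigma^2$ in place of $f+\hat f$. The reduction to countable classes is unchanged, since $L_1$ convergence of regression functions implies convergence of the sample laws in total variation.

When $s=\infty$, the new weight is bounded, and boundedness is all that the upper bound proofs use. For the lower bounds, regard the block classes as regression functions. They have $b_i=1$, so by (5) neighboring sample laws have K-L divergence $na_ih_i^2/(8k_i\sigma^2)\le1/(4\sigma^2)$. Lemma 1 then replaces Lemma 2. This proves part 1.

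For part 2, put $\alpha=n^{-1/\kappa^\circ}$, so that $\alpha^{-1/s}=\epsilon_n\alpha^{-1/q^\circ}$. Repeat the derivation of (10) with $\alpha$ and $\kappa^\circ$ in place of $\alpha_n$ and $\kappa$, and with

$$b(a)=\|f^2+\hat f^2+2\sigma^2\|_{(a)}\le Ca^{-2/s}.$$

The required inequality between exponents is now $1+2/s-2/r\le\kappa^\circ$, which holds because $r\le s$. We obtain $\|u\|_{(a)}\le C\sqrt{1+Z}\,\epsilon_na^{-1/q^\circ}$ on $[\alpha,1]$. The upper bound follows as in (9).

A block class of type 1 gives the lower bound $c\epsilon_n$. For the other lower bound, divide a set of measure $\alpha$ into $k=\lceil n\alpha\rceil$ equal cells. Consider the $2^k$ functions equal to $\pm\alpha^{-1/s}$ on each cell and zero elsewhere.

Their $L_r$ diameter is $2\rho$, where $\rho=\alpha^{1/r-1/s}\le1$ and $n\alpha=\rho^{-p}$. Their entropy is therefore at most $2^{1+p}\epsilon^{-p}$. After multiplication by a small constant they satisfy Condition 1.

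A given cell contains no design point with probability at least $(1-1/n)^n\ge1/4$. Lemma 1 with $\pi_0=1/4$ gives the lower bound $c\,\alpha^{1/q-1/s}$. ∎

## 4 Examples

The first two examples show that the worst case allowed by entropy occurs in standard classes. In each example $\mu$ is uniform.

**1. Convex regression on a ball.** Let $\mathcal F$ consist of the convex functions on the unit ball of $\mathbb R^d$, $d\ge2$, with $|f|\le1$. Gao and Wellner (2017, Theorem 1.5) prove that

$$M_r(\epsilon)\le C\epsilon^{-d/2}\quad\Big(1\le r<\frac d{d-1}\Big),\qquad M_r(\epsilon)\le C\epsilon^{-(d-1)r/2}\quad\Big(\frac d{d-1}<r<\infty\Big).$$

As $r$ tends to $d/(d-1)$ from either side, $q^*$ tends to $q_0=(d+4)/(d+1)$ from the same side. Theorem 5 gives the upper bounds in

$$R_n(\mathcal F,q)\asymp\begin{cases}n^{-2/(d+4)},&1\le q<q_0,\\ n^{-2/(q(d+1))},&q_0<q<\infty.\end{cases}$$

The lower bounds follow from Lemma 1 and two standard constructions; compare Han and Wellner (2016), who study $q=2$.

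For the first, perturb $|x|^2/2$ by order $w^{-d}$ disjoint smooth bumps of width $w=n^{-1/(d+4)}$ and height $cw^2$. For small $c$ the perturbed functions lie in $\mathcal F$. Neighboring divergences are $O(nw^{d+4})=O(1)$, so the risk is at least $cw^2$.

For the second, take order $\delta^{-(d-1)/2}$ disjoint caps of depth $\delta=n^{-2/(d+1)}$, centered at unit vectors $v_j$. Put

$$\phi_j(x)=\frac{(\langle x,v_j\rangle-1+\delta)_+}{2\delta},\qquad f_0=\sum_j\phi_j .$$

Every $f_\omega$ is convex with values in $[0,1]$. Each cap has measure of order $1/n$, so neighboring divergences are bounded. Finally, $\|\sum_j\phi_j\|_q\asymp\delta^{1/q}$.

**2. Convex regression on a cube.** For the corresponding class on $[0,1]^d$, one has $M_r(\epsilon)\le C_r\epsilon^{-d/2}$ for every finite $r$ (Guntuboyina and Sen (2013)). Taking $r$ large, and using the first construction above, gives

$$R_n(\mathcal F,q)\asymp n^{-2/(d+4)}\qquad\text{for }1\le q<2+d/2 .$$

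This rate fails for $q>2+d/2$. Indeed, Lemma 1 applied to the two functions $0$ and $(1-n^{1/d}\sum_ix_i)_+$ gives $R_n(\mathcal F,q)\ge cn^{-1/q}$.

**3. Unbounded Besov densities.** Consider the densities in a Besov ball on $[0,1]^d$ with smoothness $\beta>0$ and integrability index $v\ge1$. Suppose $1/s_0:=1/v-\beta/d>0$. For every $1\le r<s_0$ the ball is bounded in $L_r$ and has $M_r(\epsilon)\le C\epsilon^{-d/\beta}$ (see Section 7 of Yang and Barron and the references there). In this regime, their upper bound is for $L_1$ loss and requires $s_0>2$.

Theorem 3, with $r=s$ close to $s_0$, gives

$$R_n(\mathcal F,q)\le Cn^{-\beta/(2\beta+d)}\qquad\text{for }1\le q<\frac{2\beta+d}{\beta+(\beta+d)/s_0}.$$

For $d=1$, Sart (2021) treats these classes with a piecewise polynomial estimator. The bound here uses only entropy and integrability.

## 5 Appendix: Proofs of the lemmas

**Proof of Lemma 1:** Let $x$ lie in the support of $\phi_j$, and let $\omega'$ be $\omega$ with its $j$th sign reversed. Then

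$$|\hat f(x)-f_\omega(x)|+|\hat f(x)-f_{\omega'}(x)|\ge2|\phi_j(x)|.$$

Integrating against $dP_\omega\wedge dP_{\omega'}$ and averaging over $\omega$ gives

$$2^{-m}\sum_\omega E_\omega|\hat f(x)-f_\omega(x)|\ge\pi_0\sum_j|\phi_j(x)| .$$

Both norms are monotone in the absolute value and satisfy Minkowski's integral inequality. Taking norms proves the bound. The last assertion is the inequality $\int dP\wedge dQ\ge\frac12e^{-D(P\|Q)}$ of Bretagnolle and Huber (1979). ∎

**Proof of Lemma 2:** Convexity and $\int f_\omega\,d\mu=1$ are immediate. By (5), $\sum_ia_ib_i\le1$. Since $h_i\le b_i$,

$$\frac12+\frac14\sum_ib_i1_{S_i}\le f_\omega\le1+\frac34\sum_ib_i1_{S_i}.$$

This gives the stated bounds on $f_\omega$.

Two neighboring vertices differ by $h_i/2$ in absolute value on a cell of measure $a_i/k_i$, where both are at least $b_i/4$. Their chi-square divergence is therefore at most $a_ih_i^2/(k_ib_i)\le2/n$. The K-L divergence between the sample laws is then at most $2$. By joint convexity, mixing both densities with the constant $1$ does not increase it. Apply Lemma 1 with $\phi_{ij}=\lambda h_i\chi_{ij}/4$, and use $8e^2<60$. ∎

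**Proof of Lemma 3:** For each $j$ and each ordered pair $g,g'\in G_j$, choose $\psi\in\Psi_j$ with $\int\psi(g-g')\,d\mu=\|g-g'\|_j$. Call the resulting set $\Psi_j^0$. It has at most $|G_j|^2$ elements.

For $1\le m\le n$, form $m$ disjoint groups of $\lfloor n/m\rfloor\ge n/(2m)$ observations. Let $T_m(\psi)$ be the lower median of the group averages of $\psi(X_i)$. Consider the inequality

$$\Big|T_m(\psi)-\int\psi g\,d\mu\Big|\le8\Big(\frac mn\int\psi^2g\,d\mu\Big)^{1/2}.\tag{11}$$

When $g$ is the true density, Chebyshev's inequality shows that each group average violates this bound with probability at most $1/32$. If the median violates it, so do at least $m/2$ of the averages. Hence (11) fails with probability at most $2^m32^{-m/2}\le e^{-m}$.

For an integer $z\ge0$, say that $g\in\mathcal F$ *passes at level $z$* if (11) holds with $m=t_j+z$ for all $\psi\in\Psi_j^0$ and all $j$ with $t_j+z\le n$. Let $z(g)\le n$ be the least $z$ such that $g$ passes at every level from $z$ on. Let $\hat f$ be the first minimizer of $z(g)$ in a fixed enumeration of $\mathcal F$.

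Put $Z=z(f)$, where $f$ is the true density. By the union bound, $f$ fails at level $z$ with probability at most $e^{-z}$. Therefore

$$P_f(Z>z)\le\sum_{z'\ge z}e^{-z'}\le2e^{-z}.$$

Both $f$ and $\hat f$ pass at level $Z$. Thus, if $t_j+Z\le n$, every $\psi\in\Psi_j^0$ satisfies

$$\Big|\int\psi(f-\hat f)\,d\mu\Big|\le12\Big(\frac{t_j+Z}n\int\psi^2(f+\hat f)\,d\mu\Big)^{1/2}.$$

If $t_j+Z>n$, the same inequality follows from Cauchy–Schwarz.

Finally, choose $g,g'\in G_j$ within $\delta_j$ of $f$ and $\hat f$, respectively. For the function $\psi$ selected for this pair,

$$\|f-\hat f\|_j\le2\delta_j+\int\psi(g-g')\,d\mu\le4\delta_j+\int\psi(f-\hat f)\,d\mu .$$

The last two displays prove the lemma. ∎
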